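# The Price of Naive Bayes: The Least Favourable Way of Not Knowing the Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kupervasser showed that Naive Bayes is the best rule on average when the copulas of the classes are drawn uniformly and independently. We ask how far this rule falls behind a classifier that is told the copulas, and which prior makes the gap largest. We allow every finite-dimensional log-concave prior on copula densities whose mean is independence, including priors that tie the classes together. For all marginal densities, the largest mean gap in accuracy, top-$k$ error and logarithmic loss is that of Kupervasser's prior in the limit of a fine grid. For two classes the same holds for his squared distance. Hence, under all these priors, the mean error of Naive Bayes is at most twice the mean Bayes error, and its mean excess logarithmic loss is below $0.423$ nats. The proof rests on a sharp inequality: the expected maximum of a nonnegative log-concave random vector is at most that of independent exponential variables with the same means. We prove this for the Lovász extension of every submodular function.

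## I. Introduction

Naive Bayes often classifies well although its independence assumption is false. The explanations in [2, 3] describe dependences that do no harm. Kupervasser [1] averages over the dependence instead. He describes the correlations in each class by a multiple of a doubly stochastic matrix, draws these matrices uniformly and independently, and finds that Naive Bayes has the least mean squared error.

Two things are left open. First, the best guess may still be a poor one. The formula for the mean error in [1] contains a constant that is only located between $\theta^2$ and $\theta$, where $\theta$ is a class probability. Second, the correlations of different classes need not be unrelated. Two symptoms may be linked in the same way in several diseases, or in opposite ways. Naive Bayes remains optimal under many such priors, but its distance from the truth changes.

Our question is therefore: **which state of ignorance about the correlations makes them most valuable to know, and how valuable are they then?** Among log-concave priors centred at independence, we show that the answer is the prior of [1] in the limit of a fine grid. This holds for accuracy, top-$k$ error and logarithmic loss, and for squared distance when there are two classes. We compute the extremal values. One consequence is a factor-two bound of the kind that Cover and Hart proved for the nearest neighbour rule [4].

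The main step, Theorem 1, compares a nonnegative log-concave vector with independent exponentials. The closest earlier results that we know are these.

- For independent coordinates the comparison is classical in reliability theory [5].
- For the minimum of dependent coordinates it follows from Ball's convexity theorem [6], applied to the joint survival function.
- For the maximum of $L$ dependent coordinates of mean one, the one-dimensional marginals give the bound $1+\ln L$, by the method of [7]. Guédon and Litvak [8] proved a related bound $C\ln L$ for polytopes with $L$ facets.
- For monotone submodular functions, [5] and the correlation gap [9] give the comparison up to a factor $e/(e-1)$.

Theorem 1 has the factor $1$, for all submodular functions and all means. To our knowledge it is new already for the maximum. Its proof uses moment measures [10–12], which Fathi [13] used for comparisons with the Gaussian law. Bounding the Hessian of a transport potential by a maximum principle is an idea of Caffarelli [14], adapted to moment measures by Klartag [12]. The new ingredients are the estimate in Lemma 1 and the coupling in Lemma 2.

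Sections II–VI state the problem and define the priors and distances. Section VII proves the comparison. Section VIII treats two classes, Section IX treats any number, and Section X concludes.

## II. Statement of the problem

Let $A\in\{1,\dots,L\}$ be the class, with $P(A=i)=\theta_i>0$. Let $X_1,\dots,X_K$ be real features, where $K,L\ge2$. In class $i$, the feature $X_\nu$ has a known density $h_{i\nu}$ and distribution function $H_{i\nu}$. Thus we know the $K$ single-feature classifiers

$$\alpha_{i\nu}=P(A=i\mid X_\nu=x_\nu).$$

The dependence between the features is drawn from a prior. We compare Naive Bayes with the *informed classifier*, which is told the outcome of the draw and uses the true $P(A\mid x)$. We seek the supremum of the mean gap between them over the priors of Section V.

## III. Notation and preliminaries

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Uniform distributions on compact convex sets are examples. Log-concave vectors have all moments. Log-concavity is preserved by affine maps, independent sums and conditioning on convex sets of positive probability. In one dimension it passes to the survival function.

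Throughout, $Z_1,\dots,Z_L$ are independent exponential variables of mean one, and $pZ=(p_1Z_1,\dots,p_LZ_L)$. We put $\eta_m=1+\frac12+\dots+\frac1m$ and write $\gamma$ for Euler's constant.

Let $\kappa$ be a real function on subsets of $\{1,\dots,L\}$ with $\kappa(\emptyset)=0$. It is *submodular* if each increment $\kappa_i(B)=\kappa(B\cup\{i\})-\kappa(B)$, $i\notin B$, is nonincreasing in $B$. Its Lovász extension is

$$\Phi_\kappa(w)=\int_0^\infty\kappa(\{i:w_i\ge t\})\,dt,\qquad w\in[0,\infty)^L .$$

It is continuous and homogeneous of degree one. We need two submodular examples. The function $\min(|B|,k)$ gives the sum of the $k$ largest coordinates. For nonempty $I$, the function $-\mathbf 1\{B\supseteq I\}$ gives $-\min_{i\in I}w_i$.

We use the following result; see [10, 11] and [12, Section 1 and Theorem 1.1].

**Moment measure theorem.** *Let $\mu$ be a probability measure of mean zero with density $e^{-V}$ on a bounded open convex subset of $\mathbb R^L$. Suppose that $V$ is smooth and convex, and that $V$ and each of its derivatives are bounded. Then there is a smooth convex $\psi_0:\mathbb R^L\to\mathbb R$ such that $\nabla\psi_0$ is a diffeomorphism onto that set and carries the probability measure $e^{-\psi_0}dy$ to $\mu$. The Hessian of $\psi_0$ is positive definite and bounded, and $\psi_0(y)\to\infty$ as $|y|\to\infty$.*

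## IV. Generic form of $P(A\mid x)$

As in [1], write the density of the features in class $i$ as

$$J_i\big(H_{i1}(x_1),\dots,H_{iK}(x_K)\big)\prod_\nu h_{i\nu}(x_\nu).$$

Here $J_i$ is a copula density: a nonnegative density on $[0,1]^K$ with uniform marginals. Define

$$C(x)=\sum_i\theta_i\prod_\nu h_{i\nu}(x_\nu),\qquad \Gamma_i(x)=\frac{\theta_i\prod_\nu h_{i\nu}(x_\nu)}{C(x)} .$$

Points with $C(x)=0$ carry no mass and are ignored. The vector $\Gamma$ is the Naive Bayes forecast, and $\Gamma_i$ is proportional to $\theta_i^{1-K}\prod_\nu\alpha_{i\nu}$. Put

$$W_i(x)=\Gamma_i(x)\,J_i\big(H_{i1}(x_1),\dots,H_{iK}(x_K)\big),\qquad S=\sum_iW_i .$$

The joint density of class and features is $CW_i$, so

$$P(A=i\mid x)=W_i/S .$$

The function $C$ is a probability density. We write $\langle g\rangle=\int gC\,dx$.

## V. Restrictions on the functions $J_i$

A *convex ensemble* is a random tuple $J=(J_1,\dots,J_L)$ of copula densities with two properties.

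1. It is a log-concave random vector in a finite-dimensional space of tuples of Borel functions.
2. $E J_i(t)=1$ for every $i$ and every $t\in[0,1]^K$.

For examples, divide the cube into $N^K$ equal cells and consider densities that are constant on each cell. Take the uniform distribution on any nonempty closed convex set of such tuples that is invariant under cyclic shifts of the cells along each axis, applied to all classes at once. The shifts act transitively on the cells, so property 2 holds. This is the symmetry argument of [1].

The set of all tuples gives the *uniform ensemble of order $N$*. It is the prior of [1], and its $J_i$ are independent. Other convex ensembles arise from constraints such as $J_1=J_2$, or $|J_1-J_2|\le\varepsilon$, or $\sum_iJ_i=L$.

The vector $W(x)$ is linear in $J$. So in every convex ensemble,

$$W(x)\ \text{is nonnegative and log-concave, and}\ \ EW(x)=\Gamma(x). \tag{1}$$

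## VI. Definition of distances

A decision $D(x)$ that does not depend on $J$ has mean loss $\langle\sum_i\Gamma_i\,\mathrm{loss}(i,D)\rangle$. Thus, as in [1], it is optimal to act on the forecast $\Gamma$. We measure its shortfall in four ways.

The mean accuracies of Naive Bayes and of the informed classifier are

$$\mathrm{ACC}=\langle\max_i\Gamma_i\rangle,\qquad \mathrm{ACC}^*=\langle E\max_iW_i\rangle .$$

For $1\le k<L$, let $\Lambda_k(w)$ be the sum of all but the $k$ largest coordinates of $w$. The mean probabilities that a list of the $k$ most likely classes misses the true one are

$$\mathrm{ERR}_k=\langle\Lambda_k(\Gamma)\rangle,\qquad \mathrm{ERR}_k^*=\langle E\Lambda_k(W)\rangle .$$

The mean excess logarithmic loss is

$$\mathrm{KL}=\Big\langle E\sum_iW_i\ln\frac{W_i}{S\,\Gamma_i}\Big\rangle .$$

For two classes, the mean squared distance of [1] is

$$\mathrm{DIS}=\big\langle E\,[S\,(W_1/S-\Gamma_1)^2]\big\rangle=\big\langle E[W_1^2/S]-\Gamma_1^2\big\rangle .$$

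Terms of zero weight are taken to be zero.

## VII. Optimization over the ensemble

By (1), we must optimize over nonnegative log-concave vectors with a given mean.

**Theorem 1.** *Let $W$ be a log-concave random vector in $[0,\infty)^L$ with mean $p$. For every submodular $\kappa$ with $\kappa(\emptyset)=0$,*

$$E\,\Phi_\kappa(W)\le E\,\Phi_\kappa(pZ).$$

*In particular, $E\max_iW_i\le E\max_ip_iZ_i$.*

We first treat the *regular case*. In this case $W_i=p_iU_i$, all $p_i$ are positive, and $U$ has density $e^{-V}$ on a bounded open convex set $\Omega$ whose closure lies in $(0,\infty)^L$. The function $V$ is smooth and convex, and it and each of its derivatives are bounded.

Apply the moment measure theorem to $U-(1,\dots,1)$, and put

$$\psi=\psi_0+\sum_ky_k,\qquad u=\nabla\psi,\qquad \tau=\nabla^2\psi .$$

The map $u$ carries $e^{-\psi_0}dy$ to the law of $U$. The functions $u_i$, $1/u_i$ and $\tau$ are bounded. The change of variables formula reads

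$$\ln\det\tau=V(u)-\psi+\sum_ky_k. \tag{2}$$

Let $e_1,\dots,e_L$ be the standard basis.

### A. Lemma 1

*For $i\ne j$, let $v=e_i/u_i-e_j/u_j$. At every point of $\mathbb R^L$,*

$$v\cdot\tau v\le\frac1{u_i}+\frac1{u_j}. \tag{3}$$

(For independent exponentials one has $\psi=\sum_k e^{y_k}$, and (3) is an equality.)

*Proof.* A subscript $a$ or $b$ denotes differentiation along a constant vector. Define

$$\mathcal Lg=\operatorname{tr}(\tau^{-1}\nabla^2g)-\nabla V(u)\cdot\nabla g .$$

This operator satisfies

$$\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf+2\nabla f\cdot\tau^{-1}\nabla g. \tag{4}$$

On symmetric matrices we use the Euclidean norm $\|M\|^2=\operatorname{tr}(\tau^{-1}M\tau^{-1}M)$. Differentiating (2) once and twice along $a$ gives

$$\mathcal L\psi_a=\sum_ka_k-\psi_a, \tag{5}$$

$$\mathcal L\psi_{aa}=\|\tau_a\|^2+\tau a\cdot\nabla^2V(u)\,\tau a-\psi_{aa}\ \ge\ \|\tau_a\|^2-\psi_{aa}. \tag{6}$$

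Let $\chi$ be the left side of (3) divided by the right side. It is smooth and bounded. Fix a point $y_0$ and define the constants

$$c=\chi(y_0),\quad \lambda=\frac1{u_i(y_0)},\quad \lambda'=\frac1{u_j(y_0)},\quad d=\lambda-\lambda',\quad \sigma=\frac{\lambda+\lambda'}2,$$

$$a=\lambda e_i-\lambda'e_j,\qquad b=\tfrac12(\lambda e_i+\lambda'e_j).$$

Consider the functions $m=\psi_b>0$ and $r=\psi_a/\psi_b$. We have $\lambda u_i=m(1+r/2)$ and $\lambda'u_j=m(1-r/2)$. Hence, everywhere,

$$v=\frac{a-rb}{m(1-r^2/4)},\qquad \frac1{u_i}+\frac1{u_j}=\frac{2\sigma-dr/2}{m(1-r^2/4)} .$$

It follows that

$$\chi\,\Pi=\psi_{aa}-2r\psi_{ab}+r^2\psi_{bb}, \tag{7}$$

where

$$\Pi=m\Big(1-\frac{r^2}4\Big)\Big(2\sigma-\frac{dr}2\Big)=2\sigma\psi_b-\frac d2\psi_a-\frac\sigma2mr^2+\frac d8mr^3 .$$

We now evaluate at $y_0$. There $r=0$, $m=1$, $\nabla r=\tau a$, $\Pi=2\sigma$ and $\psi_{aa}=2c\sigma$. By (4), for any smooth $g$,

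$$\mathcal L(rg)=g\,\mathcal Lr+2g_a,\qquad \mathcal L(r^2g)=2g\,\psi_{aa}.$$

Taking $g=m$ in the first identity and using (5) gives $\mathcal Lr=d-2\psi_{ab}$. Therefore

$$\begin{aligned}
\mathcal L(r\psi_{ab})&=\psi_{ab}(d-2\psi_{ab})+2\psi_{aab},\\
\mathcal L(r^2\psi_{bb})&=2\psi_{aa}\psi_{bb},\\
\mathcal L\Pi&=2\sigma(\sigma-1)-d^2/2-\sigma\psi_{aa}.
\end{aligned}$$

Combining these with (6), (7) and $2c\sigma=\psi_{aa}$, we get

$$\mathcal L\big((\chi-c)\Pi\big)\ge\|\tau_a\|^2-4\psi_{aab}+2\psi_{aa}\psi_{bb}+4\psi_{ab}^2-2d\psi_{ab}+\frac{cd^2}2+(c-1)\sigma\psi_{aa}.$$

Put $M=\tau(ab^{\mathsf T}+ba^{\mathsf T})\tau$. Its inner product with $\tau_a$ is $2\psi_{aab}$, and $\|M\|^2=2\psi_{aa}\psi_{bb}+2\psi_{ab}^2$. So the last inequality is

$$\mathcal L\big((\chi-c)\Pi\big)\ge\|\tau_a-M\|^2+2\Big(\psi_{ab}-\frac d2\Big)^2+(c-1)\Big(\frac{d^2}2+2c\sigma^2\Big).$$

By (4), the left side equals $2\sigma(\mathcal L\chi+\zeta\cdot\nabla\chi)$, where $\zeta=2b-\frac d{2\sigma}a$. The point $y_0$ was arbitrary, so we may regard $\sigma$ and $\zeta$ as functions of it. Then $\zeta$ is bounded, $\sigma\ge\sigma_0$ for some constant $\sigma_0>0$, and

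$$\mathcal L\chi+\zeta\cdot\nabla\chi\ge\sigma_0\,\chi(\chi-1)\qquad\text{wherever }\chi\ge1. \tag{8}$$

Suppose that $\sup\chi>1$. For $\varepsilon>0$, the function $\chi-\varepsilon\psi_0$ attains its maximum at some point $y_\varepsilon$. Since $\psi_0$ is bounded below, $\chi(y_\varepsilon)\to\sup\chi$ as $\varepsilon\to0$. At $y_\varepsilon$, the left side of (8) is at most $\varepsilon(\mathcal L\psi_0+\zeta\cdot\nabla\psi_0)$. This is $O(\varepsilon)$, because $\nabla\psi_0$ and $\mathcal L\psi_0=L-\nabla V(u)\cdot\nabla\psi_0$ are bounded. The right side has a positive limit, which is a contradiction. ∎

### B. Lemma 2

*On one probability space there are random vectors $U^1,\dots,U^L$ in $\Omega$ and positive random variables $s_1,\dots,s_L$, $R_1,\dots,R_L$ with the following properties. For each $i$ and each bounded Borel function $g$,*

$$E\,g(U^i,s_i)=E\Big[U_i\int_0^\infty g(U,s)\,e^{-s}ds\Big]. \tag{9}$$

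*For all $i\ne j$,*

$$e^{-s_i}\,U^i_i/U^i_j\le R_i/R_j. \tag{10}$$

*Proof.* Let $Y$ have density $e^{-\psi_0}$, and let $T$ be an independent exponential variable of mean one. Since $u_i$ has a positive lower bound, there is a unique $s_i>0$ with

$$\psi(Y+s_ie_i)=\psi(Y)+T .$$

Put $Y^i=Y+s_ie_i$, $U^i=u(Y^i)$ and $R_i=1/(e^{s_i}-1)$.

The pair $(Y,T)$ is obtained from $(Y^i,s_i)$ by the map

$$(y,s)\mapsto\big(y-se_i,\ \psi(y)-\psi(y-se_i)\big).$$

This is a diffeomorphism of $\mathbb R^L\times(0,\infty)$ with Jacobian $u_i(y)$. So $(Y^i,s_i)$ has density

$$u_i(y)\exp\Big(-\psi(y)+\sum_ky_k-s\Big)=u_i(y)\,e^{-\psi_0(y)}e^{-s}.$$

This proves (9).

The points $Y^j$ and $Y^i$ lie on one level curve of $\psi$ in the plane $Y+\operatorname{span}(e_i,e_j)$. Write this curve as

$$y(z)=Y+(\ln z)\,e_i+(\ln f(z))\,e_j,\qquad 1\le z\le e^{s_i}.$$

The function $f$ is well defined and smooth because $u_j$ has a positive lower bound. It satisfies

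$$f(1)=e^{s_j},\qquad f(e^{s_i})=1,\qquad -f'=\frac{f\,u_i}{z\,u_j}.$$

Up to an additive constant, $\ln(-f')$ is the value of $\ln u_i-\ln u_j-y_i+y_j$ on the curve. The derivative of this expression along $v$ is $v\cdot\tau v-1/u_i-1/u_j$, which is nonpositive by Lemma 1. The tangent $y'(z)$ is a positive multiple of $v$. Hence $-f'$ is nonincreasing, and

$$e^{s_j}-1=\int_1^{e^{s_i}}(-f')\,dz\ \ge\ (e^{s_i}-1)\,e^{-s_i}\,\frac{U^i_i}{U^i_j}.$$

This is (10). ∎

### C. Lemma 3

*For $I\subseteq\{1,\dots,L\}$, let $F(I)=E\int_0^\infty\kappa(\{j\in I:W_j\ge t\})\,dt$. In the regular case,*

$$\sum_{i\in I}\frac{F(I)-F(I\setminus\{i\})}{p_i}\le\kappa(I). \tag{11}$$

*If $W$ is replaced by $pZ$, equality holds.*

*Proof.* For either vector,

$$F(I)-F(I\setminus\{i\})=E\int_0^{W_i}\kappa_i\big(\{j\in I\setminus\{i\}:W_j\ge t\}\big)\,dt. \tag{12}$$

In the regular case, substitute $t=p_iU_ie^{-s}$ and use (9). The right side becomes $p_i\,E\kappa_i(B_i)$, where

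$$B_i=\{j\in I\setminus\{i\}:\ p_jU^i_j\ge e^{-s_i}p_iU^i_i\}.$$

Order $I$ by decreasing $p_iR_i$, breaking ties by index. Let $B_i'$ be the set of elements that precede $i$. If $j\in B_i'$, then (10) gives

$$\frac{e^{-s_i}p_iU^i_i}{p_jU^i_j}\le\frac{p_iR_i}{p_jR_j}\le1 .$$

So $B_i'\subseteq B_i$. By submodularity and telescoping,

$$\sum_{i\in I}\kappa_i(B_i)\le\sum_{i\in I}\kappa_i(B_i')=\kappa(I).$$

Taking expectations gives (11).

Now let $W=pZ$. Then $P(W_i>t)/p_i$ is the density of $W_i$, and $W_i$ is independent of the other coordinates. So (12) divided by $p_i$ equals $E\kappa_i(\{j\in I:W_j>W_i\})$. Ties have probability zero, and these increments also telescope to $\kappa(I)$. ∎

**Proof of Theorem 1.** In the regular case, (11) says that for nonempty $I$,

$$F(I)\le\frac{\kappa(I)+\sum_{i\in I}F(I\setminus\{i\})/p_i}{\sum_{i\in I}1/p_i}.$$

For $pZ$ the same relation holds with equality. Both functions vanish at $\emptyset$, so induction on $|I|$ gives the theorem.

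For general $W$, add $\varepsilon$ times an independent standard Gaussian vector. Condition the sum on the cube $(-\sqrt\varepsilon,1/\varepsilon)^L$, and then add $2\sqrt\varepsilon$ to each coordinate. The result is regular, since the Gaussian convolution has a smooth positive log-concave density on $\mathbb R^L$. As $\varepsilon\to0$, the probability of the cube tends to one. So these vectors converge to $W$ in law and have bounded second moments. Their means converge to $p$, and both sides of the inequality pass to the limit. ∎

*Remark.* Theorem 1 gives a sharp form of the polytope bound in [8]. Let $Y$ be uniform in a polytope $\{y:n_i\cdot y\le1,\ i\le L\}$ whose centroid is the origin, and put $W_i=1-n_i\cdot Y$. The gauge of the polytope at $-Y$ is $\max_iW_i-1$. Its mean is therefore at most $\eta_L-1$. Equality holds for a simplex, where $W$ has the law of $LZ/\sum_iZ_i$.

### D. Lemma 4

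It remains to show that the prior of [1] attains the bound in the limit. For $K=2$, the exponential limit of a single entry is due to Chatterjee, Diaconis and Sly [15]. We give a short proof for all $K$.

*Let $\Phi$ be continuous and homogeneous of degree one on $[0,\infty)^L$. In the uniform ensemble of order $N$,*

$$\lim_{N\to\infty}\langle E\Phi(W)\rangle=\langle E\Phi(\Gamma Z)\rangle .$$

*Proof.* For $N\ge2$, the step copula densities form a polytope of dimension $n=N^K-K(N-1)-1$. Put $\rho=n/N^K$, so that $\rho\to1$. Let $\xi$ be the value on one cell of a uniform point of this polytope, and let $f$ be the density of $\xi$. By symmetry, $f$ does not depend on the cell.

Consider the cone over the face $\{\xi=0\}$ whose apex is the constant density $1$. By the formula for the volume of a cone, it occupies the fraction $f(0+)/n$ of the polytope. The $N^K$ cones cover the polytope, so $f(0+)\ge\rho$.

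The survival function of $\xi$ is log-concave, so $P(\xi>t)\le e^{-\rho t}$. We can therefore couple $\xi$ with $Z_1$ so that $\xi\le Z_1/\rho$. Since $E\xi=1$, this gives $E|\xi-Z_1|\le2(1/\rho-1)\to0$.

The classes are independent, so for each $x$ there are couplings in which $W(x)\to\Gamma(x)Z$ in $L^1$. Since $|\Phi(w)|\le\mathrm{const}\cdot\sum_iw_i$, the expectations converge and are bounded uniformly in $x$. Bounded convergence finishes the proof. ∎

## VIII. Mean distance between Naive Bayes and the actual probability

For $q=1-p$, define

$$\Delta(p)=\frac{2p^2q^2}{(p-q)^3}\Big[\ln\frac pq-2(p-q)\Big],$$

extended by continuity to $p=0,\frac12,1$.

**Theorem 2.** *Let $L=2$. For all marginal densities and every convex ensemble,*

$$\mathrm{DIS}\le\langle\Delta(\Gamma_1)\rangle\le\tfrac13\langle\Gamma_1\Gamma_2\rangle\le\tfrac1{12}.$$

*In the uniform ensemble, $\mathrm{DIS}\to\langle\Delta(\Gamma_1)\rangle$ as $N\to\infty$. The constant $1/12$ is best possible.*

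*Proof.* We have

$$\frac{w_1^2}{w_1+w_2}=2\int_0^1\big[\max\big((1-t)w_1,\,tw_2\big)-tw_2\big]\,dt .$$

Fix $x$ and put $p=\Gamma_1(x)$. Apply Theorem 1 to $((1-t)W_1,tW_2)$ and integrate over $t$. This gives

$$E\frac{W_1^2}S\le E\frac{p^2Z_1^2}{pZ_1+qZ_2}=2\int_0^1\frac{p^2t^2\,dt}{pt+q(1-t)}=p^2+\Delta(p).$$

Here we used that $Z_1/(Z_1+Z_2)$ is uniform and independent of $Z_1+Z_2$. Expanding the logarithm and using $1-(p-q)^2=4pq$, we get

$$\Delta(p)=4p^2q^2\sum_{k\ge0}\frac{(p-q)^{2k}}{2k+3}\le\frac{pq}3 .$$

The limit follows from Lemma 4. Two equally likely classes with the same marginals have $\Gamma_1=\frac12$, and $\Delta(\frac12)=\frac1{12}$. ∎

For fixed marginals, the constant left undetermined in Section IX of [1] is $\langle E[W_1^2/S]\rangle$. Its limit is therefore $\langle\Gamma_1^2+\Delta(\Gamma_1)\rangle$. By bounded convergence, this may be averaged over any fixed distribution of the marginals that is independent of $J$.

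## IX. The case of any number of classes

For a probability vector $p$, put $S_p=\sum_ip_iZ_i$ and

$$G(p)=E\max_ip_iZ_i=\sum_{I}\frac{(-1)^{|I|-1}}{\sum_{i\in I}1/p_i},\qquad Q(p)=1-\gamma-E[S_p\ln S_p].$$

The sum runs over the nonempty subsets of the support of $p$. If the $p_i$ are positive and distinct, $S_p$ has density $\sum_ip_i^{L-2}e^{-s/p_i}/\prod_{j\ne i}(p_i-p_j)$. Integration then gives

$$Q(p)=-\sum_i\frac{p_i^L\ln p_i}{\prod_{j\ne i}(p_i-p_j)} .$$

This is the *subentropy* of Jozsa, Robb and Wootters [16], who also found its maximum.

**Theorem 3.** *For all $K,L\ge2$, all marginal densities and every convex ensemble,*

$$\mathrm{ACC}^*\le\langle G(\Gamma)\rangle,\qquad \mathrm{ERR}_k^*\ge\langle E\Lambda_k(\Gamma Z)\rangle,\qquad \mathrm{KL}\le\langle Q(\Gamma)\rangle .$$

*In the uniform ensemble, all three become equalities in the limit $N\to\infty$.*

*Proof.* The first two inequalities follow from (1) and Theorem 1 with $\kappa(B)=\min(|B|,k)$.

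For the third, fix $x$, put $p=\Gamma(x)$, and let $r>1$. Take independent variables $\xi_i$ with $P(\xi_i\le t)=\exp(-t^{-r})$, independent of $W$ and $Z$. For fixed $w\ge0$, the variable $\max_i\xi_iw_i$ has the law of $\|w\|_r\,\xi_1$, and $E\xi_1<\infty$. Apply Theorem 1 to $(\xi_iW_i)_i$ conditionally on $\xi$, and average. We obtain

$$E\|W\|_r\le E\|pZ\|_r .$$

Both sides equal $1$ at $r=1$. The quotient $(\|w\|_r-\|w\|_1)/(r-1)$ lies in $[-\|w\|_1\ln L,\,0]$ and tends to $\sum_iw_i\ln(w_i/\|w\|_1)$ as $r\downarrow1$. By dominated convergence,

$$E\sum_iW_i\ln\frac{W_i}S\le E\sum_ip_iZ_i\ln\frac{p_iZ_i}{S_p}=\sum_ip_i\ln p_i+Q(p),$$

where we used $E[Z_1\ln Z_1]=1-\gamma$. Subtract $\sum_ip_i\ln p_i$ and average over $x$. The limits follow from Lemma 4. ∎

**Theorem 4.** *For all marginal densities and every convex ensemble,*

$$\mathrm{ACC}^*\le\min_{m\ge2}\Big[(\eta_m-1)\,\mathrm{ACC}+\frac1m\Big], \tag{13}$$

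$$\mathrm{ERR}_k\le(k+1)\,\mathrm{ERR}_k^*, \tag{14}$$

$$\mathrm{KL}\le1+\ln L-\eta_L<1-\gamma=0.4227\ldots \tag{15}$$

*When the number of classes is unrestricted, (13) is best possible for each value of $\mathrm{ACC}$ in $(0,1)$, and (14) is best possible for each $k$. The first bound in (15) is best possible for each $L$.*

*Proof.* Fix $x$ and relabel the classes so that $p=\Gamma(x)$ is nonincreasing. Put $p_{L+1}=0$.

The vector $p$ is the sum over $k$ of $p_k-p_{k+1}$ times the indicator of $\{1,\dots,k\}$. The maximum is subadditive, and $E\max_{i\le k}Z_i=\eta_k$. Hence

$$G(p)\le\sum_k(p_k-p_{k+1})\eta_k=\frac1m+\sum_kp_k\Big(\frac1k-\frac1m\Big)\le\frac1m+(\eta_m-1)p_1 .$$

With Theorem 3, this gives (13).

Equality holds in the last display when $p$ is uniform on $m-1$ or on $m$ classes. Take $m-1$ equally likely classes whose features are uniform on $[0,1]$, and $m$ equally likely classes whose features are uniform on $[2,3]$. Vary the weights of the two groups, omitting a group of weight zero. Then $\mathrm{ACC}$ takes every value in $[\frac1m,\frac1{m-1}]$, and the uniform ensemble attains (13) in the limit.

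For (14), note that

$$\Lambda_k(w)=\int_0^\infty\big(\#\{i:w_i\ge t\}-k\big)_+dt\ \ge\ \sum_{i>k}\min(w_1,\dots,w_k,w_i).$$

If $i>k$ and $p_i>0$, Theorem 1 gives

$$E\min(W_1,\dots,W_k,W_i)\ge\Big(\frac1{p_1}+\dots+\frac1{p_k}+\frac1{p_i}\Big)^{-1}\ge\frac{p_i}{k+1}.$$

Sum over $i$ and average over $x$. For sharpness, take $k+1$ equally likely classes with the same marginals. Then $\mathrm{ERR}_k=1/(k+1)$, while in the uniform ensemble $\mathrm{ERR}_k^*\to1/(k+1)^2$.

Finally, $Q$ is concave and symmetric, so it is largest at the uniform vector. There $LS_p$ has the Gamma law of shape $L$, and $E[S_p\ln S_p]=\eta_L-\gamma-\ln L>0$. This gives (15). For $L$ equally likely classes with the same marginals, the uniform ensemble attains the bound in the limit. ∎

Log-concavity cannot simply be dropped. Take $K=L=2$, with equally likely classes and equal marginals. Let $J_1$ and $J_2$ be independent uniformly random $N\times N$ permutation matrices, multiplied by $N$. Their mean is still $1$, and Naive Bayes is still optimal on average. But $\mathrm{ERR}_1=1/2$, while $\mathrm{ERR}_1^*=1/(2N)$.

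## X. Conclusions

Among convex ensembles, the uniform prior of [1] on a fine grid is the least favourable one for Naive Bayes. This holds for accuracy, top-$k$ error and logarithmic loss, and for squared distance with two classes. In every convex ensemble, and for any number of features and classes, exact knowledge of the correlations removes at most half of the mean error of Naive Bayes. It reduces the mean logarithmic loss by less than $1-\gamma$ nats. These bounds concern means over the ensemble, and an individual correlation model can be much worse.

## References

[1] O. Kupervasser, The mysterious optimality of Naive Bayes: estimation of the probability in the system of "classifiers", arXiv:cs/0202020.

[2] P. Domingos and M. Pazzani, On the optimality of the simple Bayesian classifier under zero-one loss, Machine Learning 29, 103 (1997).

[3] H. Zhang, The optimality of Naive Bayes, Proc. FLAIRS (2004).

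[4] T. Cover and P. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory 13, 21 (1967).

[5] R. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, 1975).

[6] K. Ball, Logarithmically concave functions and sections of convex sets in $\mathbb R^n$, Studia Math. 88, 69 (1988).

[7] T. L. Lai and H. Robbins, Maximally dependent random variables, Proc. Natl. Acad. Sci. USA 73, 286 (1976).

[8] O. Guédon and A. Litvak, On the symmetric average of a convex body, Adv. Geom. 11, 615 (2011).

[9] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, Price of correlations in stochastic optimization, Oper. Res. 60, 150 (2012).

[10] R. Berman and B. Berndtsson, Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties, Ann. Fac. Sci. Toulouse Math. 22, 649 (2013).

[11] D. Cordero-Erausquin and B. Klartag, Moment measures, J. Funct. Anal. 268, 3834 (2015).

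[12] B. Klartag, Logarithmically-concave moment measures I, Lecture Notes in Math. 2116, 231 (2014); arXiv:1309.2767.

[13] M. Fathi, Stein kernels and moment maps, Ann. Probab. 47, 2172 (2019).

[14] L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214, 547 (2000).

[15] S. Chatterjee, P. Diaconis and A. Sly, Properties of uniform doubly stochastic matrices, arXiv:1010.6136.

[16] R. Jozsa, D. Robb and W. Wootters, Lower bound for accessible information in quantum mechanics, Phys. Rev. A 49, 668 (1994).
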